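# Tight Gap-ETH Bounds for Approximation Schemes for Metric and $\ell_q^q$ MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAX-CUT has a Polynomial Time Approximation Scheme (PTAS) when the weights are a fixed power of a metric. We study how its running time must depend on the error $\epsilon$, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). For the weights $\|x-y\|_q^q$ in unbounded dimension, with $2\le q<\infty$ fixed, the optimal dependence is $2^{\Theta(\epsilon^{-2q/(q+2)})}$. It is $2^{\Theta(1/\epsilon)}$ for Euclidean and Manhattan distances, and $2^{\Theta(1/\epsilon^2)}$ for general metrics and for unweighted dense graphs. For the $\ell_q$ metric itself, with $2<q<\infty$, we place the exponent of $1/\epsilon$ in the interval $[2q/(q+2),2)$. The lower bounds spread a sparse instance over a complete graph by means of random signs. The upper bounds are unconditional and come from a sharp Schatten norm estimate for scaled distance matrices. The results for distances also hold for maximum bisection.

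## 1 Introduction

Low-rank approximation gives a uniform explanation of why dense and metric instances of MAX-CUT are easy to approximate. The first schemes for these instances used sampling (e.g., [AKK95, FK98]). Fernandez de la Vega, Kannan, Karpinski and Vempala [FKKV05] showed that it is enough to scale the weight matrix by its degrees, keep $O(1/\epsilon^2)$ singular vectors, and search their span. Their method covers all *core-dense* weights, which include every fixed power of a metric. In this paper, we ask how far the exponential dependence on $\epsilon$ can be reduced, by any algorithm. The answer depends on the space that contains the points.

For dense graphs, the fastest schemes have dependence $2^{O(1/\epsilon^2)}$ [MS08, Y14]. Yaroslavtsev [Y14] gives a lower bound of $2^{\Omega(1/\sqrt\epsilon)}$ under ETH. Under Gap-ETH, a sparse graph on about $1/\epsilon$ vertices readily gives $2^{\Omega(1/\epsilon)}$. Lower bounds in terms of the density and of the Frobenius norm appear in [FLP16, JKR19], and the related question of sample complexity is treated in [BK26]. We know of no earlier lower bound for dense or metric instances in which the exponent of $1/\epsilon$ exceeds 1.

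Let $A\neq 0$ be a nonnegative symmetric $n\times n$ matrix with zero diagonal. Put

$$D_i=\sum_j A_{ij},\qquad W=\sum_i D_i,\qquad \bar D=W/n .$$

MAX-CUT is the problem of maximizing

$$F(z)=\tfrac14\,(W-z^TAz)$$

over $z\in\{\pm1\}^n$. In maximum bisection, $n$ is even and we also require $\sum_i z_i=0$. We write OPT for the optimum. A *scheme* receives an instance and $\epsilon\in(0,1)$, and with probability at least $2/3$ returns a solution of value at least $(1-\epsilon)\mathrm{OPT}$.

Fix $1\le q\le\infty$ and $a>0$. A *$(q,a)$-instance* consists of points $x_1,\dots,x_n\in\mathbf R^d$, with weights

$$A_{ij}=\|x_i-x_j\|_q^a .$$

The dimension $d$ is part of the input. Every $n$-point metric embeds isometrically in $\ell_\infty^n$, so the $(\infty,1)$-instances are exactly the metric instances. Define

$$p(q)=\begin{cases}1 & 1\le q\le 2,\\ 2q/(q+2) & 2<q<\infty,\\ 2 & q=\infty.\end{cases}$$

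Throughout, hidden constants may depend on $q$ and $a$.

We use the randomized form of Gap-ETH [D16, MR17]. It asserts that, for some $c,\gamma>0$, no randomized algorithm running in time $O(2^{cN})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $\gamma$ fraction of the clauses. Our main result is a lower bound.

**Theorem 1.** *Assume randomized Gap-ETH. For every $1\le q\le\infty$ and $a>0$, there is $c>0$ such that no scheme for MAX-CUT, or for maximum bisection, on $(q,a)$-instances runs in time*

$$2^{c\,\epsilon^{-p(q)}}\,\mathrm{poly}(n,d).$$

*This holds even if all off-diagonal weights lie within a factor 2 of each other, so that the weights form a metric.*

The case $q=\infty$ carries over to graphs, and shows that the schemes of [MS08, Y14] have the optimal exponent.

**Theorem 2.** *Assume randomized Gap-ETH. There is $c>0$ such that no scheme for MAX-CUT on unweighted graphs of minimum degree at least $n/4$ runs in time $2^{c/\epsilon^2}\mathrm{poly}(n)$.*

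The proofs are in Sections 2 and 3. To match Theorem 1, we keep the scaling of [FKKV05] and measure the scaled matrix in a different norm. The Schatten norm $\|X\|_{S_p}$ is the $\ell_p$ norm of the singular values of $X$.

**Definition 1.** *The* $p$-strength *of $A$ is $\|B\|_{S_p}^p$, where*

$$B_{ij}=\frac{A_{ij}}{\sqrt{(D_i+\bar D)(D_j+\bar D)}} .$$

For $p=2$ this is the core-strength of [FKKV05], in the form it takes for a weighted graph.

**Theorem 3.** *Let $1\le p\le2$. On weights of $p$-strength at most $s$, MAX-CUT and maximum bisection have deterministic schemes running in time $2^{O(s/\epsilon^p)}\mathrm{poly}(n)$.*

**Theorem 4.** *The $p(q)$-strength of a $(q,a)$-instance is $O(1)$, independently of $n$ and $d$, in each of the following cases:*

*(i) $1\le q\le 2$ and $a>0$;*

*(ii) $2<q<\infty$ and $a$ is a positive integer multiple of $q$;*

*(iii) $q=\infty$ and $a>0$.*

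These are proved in Sections 4 and 5. Case (iii) is due to [FKKV05], and case (i) follows quickly from Schoenberg's theorem. The main work is in case (ii).

**Corollary 5.** *Assume randomized Gap-ETH. In cases (i)–(iii), the optimal running time of a scheme for MAX-CUT or maximum bisection is $2^{\Theta(\epsilon^{-p(q)})}\mathrm{poly}(n,d)$.*

Thus every number between 1 and 2 occurs as the optimal exponent of a geometric MAX-CUT problem. We do not determine the exponent in the remaining cases, which include the $\ell_q$ metric for $2<q<\infty$. Theorem 1 bounds it below by $2q/(q+2)$, and in Section 5.1 we show that it is less than 2.

**Theorem 6.** *For every $2<q<\infty$ and $a>0$, there is $\tilde p<2$ such that $(q,a)$-instances have $\tilde p$-strength $O(1)$. Hence they have schemes running in time $2^{O(\epsilon^{-\tilde p})}\mathrm{poly}(n,d)$.*

We describe all computations in exact arithmetic. The arguments tolerate inverse polynomial errors after normalization, so finite precision suffices.

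## 2 The case of general metrics

We first prove Theorem 1 for $q=\infty$. Here there are no geometric constraints to meet, and the reduction can be seen on its own. Section 3 realizes the same reduction in $\ell_q$.

Write $\mathrm{mc}(H)$ for the size of a maximum cut of a graph $H$. The reductions of [PY91] from MAX-3SAT to bounded-degree MAX-CUT have linear size and preserve a constant gap. They give the following standard consequence of Gap-ETH.

**Lemma 7.** *Assume randomized Gap-ETH. There are constants $\Delta,\gamma,c_0>0$ such that no randomized algorithm running in time $O(2^{c_0N})$ estimates $\mathrm{mc}(H)$ to within $\gamma N$, with probability at least $3/5$, for all simple graphs $H$ with $N$ vertices and maximum degree at most $\Delta$.*

Fix such a graph $H$, with $N$ large. We form a matrix $R$ with one column for each vertex. Each edge contributes a row with entries $+1$ and $-1$ at its endpoints. We then add rows containing a single 1 until every column has exactly $\Delta$ nonzero entries. Let $h$ be the number of added rows and $m$ the total number of rows. Then $\Delta N/2\le m\le\Delta N$, and

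$$\Lambda:=\max_{\sigma\in\{\pm1\}^N}|R\sigma|=\sqrt{4\,\mathrm{mc}(H)+h},$$

where $|\cdot|$ is Euclidean length.

Let $G$ be an $L\times m$ matrix of independent uniform signs, and put

$$\Gamma=\max_{\sigma\in\{\pm1\}^N,\ \tau\in\{\pm1\}^L}\tau^TGR\sigma=\max_{\sigma\in\{\pm1\}^N}\|GR\sigma\|_1 .$$

The entries of $GR$ are bounded by $\Delta$, because $R$ is sparse. Nevertheless, the next lemma shows that the gap has grown from order $N$ to order $N^{3/2}$. It uses the random embedding of $\ell_2$ into $\ell_1$ [FLM77]. Such embeddings were used to transfer hardness between operator norms in [BGGLT19].

**Lemma 8.** *There are constants $K,\gamma_1>0$ such that, for $L=KN$, the following holds with probability $1-o(1)$. From any number within $\gamma_1N^{3/2}$ of $\Gamma$, we can compute $\mathrm{mc}(H)$ to within $\gamma N$.*

*Proof.* Since $\Lambda\le2\sqrt{\Delta N}$, there is a constant $\eta>0$ such that an estimate of $\Lambda$ to within $3\eta\sqrt N$ gives $\mathrm{mc}(H)$ to within $\gamma N$.

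Fix $\sigma$ and let $w=R\sigma$, so that $\|w\|_\infty\le2$. For a vector $g$ of independent signs, the Wasserstein distance between $\langle g,w\rangle$ and a centered Gaussian of variance $|w|^2$ is $O(\sum_e|w_e|^3/|w|^2)=O(1)$ [CGS11]. Hence

$$E\|Gw\|_1=\sqrt{2/\pi}\,L|w|+O(L).$$

Changing one entry of $G$ changes $\|Gw\|_1$ by at most 4. The bounded differences inequality [McD89] gives

$$\Pr\Big[\big|\|Gw\|_1-E\|Gw\|_1\big|>\eta L\sqrt N\Big]\le2\exp\Big(-\frac{2\eta^2L^2N}{16Lm}\Big)\le2\exp\Big(-\frac{\eta^2L}{8\Delta}\Big).$$

For $K=\lceil8\Delta/\eta^2\rceil$ this is at most $2e^{-N}$. A union bound over $\sigma$ shows that, with probability $1-o(1)$,

$$\big|\Gamma-\sqrt{2/\pi}\,L\Lambda\big|\le\eta L\sqrt N+O(L).$$

Take $\gamma_1=\eta K$. The given estimate of $\Gamma$ then determines $\Lambda$ to within $\sqrt{\pi/2}\,(2\eta\sqrt N+O(1))\le3\eta\sqrt N$. $\square$

We now turn $\Gamma$ into the value of a cut. The vertex set is the disjoint union of $U=[N]\times\{\pm1\}$ and $V=[L]\times\{\pm1\}$, so $n=2N+2L=\Theta(N)$. For $u=(i,s)\in U$ and $v=(j,t)\in V$, let

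$$Z_{uv}=st\,(GR)_{ji}\in[-\Delta,\Delta].$$

To a cut $z\in\{\pm1\}^n$ we associate

$$S=\sum_{u\in U}z_u,\qquad T=\sum_{v\in V}z_v,\qquad \sigma_i=\frac{z_{(i,1)}-z_{(i,-1)}}2,\qquad \tau_j=\frac{z_{(j,1)}-z_{(j,-1)}}2,$$

where $\sigma$ is read from $U$ and $\tau$ from $V$. Then

$$\sum_{u\in U,\,v\in V}Z_{uv}z_uz_v=4\,\tau^TGR\sigma. \tag{1}$$

**Claim 1.** *Let $Q$ be a positive semidefinite form in two variables, and let $\kappa>0$. Suppose the weights $A$ satisfy*

$$\big|z^TAz-Q(S,T)+\kappa\,\tau^TGR\sigma\big|\le\mathcal E\qquad\text{for all }z\in\{\pm1\}^n .$$

*Then a $(1-\epsilon)$-approximate maximum cut, or maximum bisection, determines $\Gamma$ to within $(\mathcal E+2\epsilon W)/\kappa$.*

*Proof.* The entries of $\sigma$ and $\tau$ lie in $[-1,1]$, so $\tau^TGR\sigma\le\Gamma$. Hence $4F(z)\le W+\kappa\Gamma+\mathcal E$ for all $z$.

Conversely, let $\sigma,\tau$ attain $\Gamma$, and set $z_{(i,s)}=s\sigma_i$ on $U$ and $z_{(j,t)}=t\tau_j$ on $V$. This is a bisection with $S=T=0$, and $4F(z)\ge W+\kappa\Gamma-\mathcal E$. So $|4\,\mathrm{OPT}-W-\kappa\Gamma|\le\mathcal E$ for both problems. Finally, $\mathrm{OPT}\le W/2$. $\square$

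*Proof.* (of Theorem 1 for $q=\infty$) Give each pair $u\in U$, $v\in V$ the weight $1-\kappa_0Z_{uv}$, and give all other pairs of distinct vertices the weight 1. Choose the constant $\kappa_0<1/(3\Delta)$ so small that the $1/a$-th powers of the weights, like the weights themselves, lie within a factor 2 of each other. These powers form a metric, so we have an $(\infty,a)$-instance. By (1),

$$z^TAz=(S+T)^2-n-8\kappa_0\,\tau^TGR\sigma .$$

By Claim 1, a scheme determines $\Gamma$ to within $O(N+\epsilon N^2)$. This is at most $\gamma_1N^{3/2}$ if $\epsilon=c_1N^{-1/2}$ for a small constant $c_1$. A scheme running in time $2^{c/\epsilon^2}\mathrm{poly}(n,d)$ therefore estimates $\mathrm{mc}(H)$ to within $\gamma N$, with probability at least $2/3-o(1)$, in time $2^{cN/c_1^2}\mathrm{poly}(N)$. For $c<c_0c_1^2$ this contradicts Lemma 7. $\square$

### 2.1 Unweighted dense graphs

*Proof.* (of Theorem 2) Take the weights $A$ just constructed, with $a=1$. The off-diagonal entries of $A/2$ lie in $[1/3,2/3]$. Replace each vertex by $b$ copies, where $b$ is a constant. Join each copy of $u$ to each copy of $v$ independently with probability $A_{uv}/2$. With probability $1-o(1)$, all degrees are at least $bn/4$.

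The expected size of a cut is $b^2F(z)/2$, where $z_u\in[-1,1]$ is the average sign of the copies of $u$. Since $F$ is affine in each coordinate, the largest expected size is $b^2\,\mathrm{OPT}/2$. By Hoeffding's inequality, a fixed cut deviates from its expectation by more than $(bn)^{3/2}$ with probability at most $2e^{-8bn}$. With probability $1-o(1)$, no cut does so.

A scheme for the new graph thus determines OPT to within $O(n^{3/2}/\sqrt b+\epsilon n^2)$. It determines $\Gamma$ to within $O(N+N^{3/2}/\sqrt b+\epsilon N^2)$, with a constant independent of $b$. Take $b$ large and $\epsilon=c_1N^{-1/2}$, and conclude as before. $\square$

## 3 Hard instances in $\ell_q$ via random signs

Let $2<q<\infty$. We represent $U$ by the sparse columns of $R$ and $V$ by the rows of $G$, scaled to have the same $\ell_q$ norm. The coordinates of the scaled rows have size about $N^{-1/q}$, so the distances between the two groups record $Z_{uv}$ at that scale. This leaves a gap of order $N^{3/2-1/q}$ in a total weight of order $N^2$, which accounts for the exponent. We must show that all other variation in the distances is harmless.

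*Proof.* (of Theorem 1 for $2<q<\infty$) Keep the notation of Section 2. Let $R_i$ be the $i$-th column of $R$ and $G_j$ the $j$-th row of $G$. Put $\delta=(\Delta/m)^{1/q}=\Theta(N^{-1/q})$, and define points of $\mathbf R^m$ by

$$x_u=sR_i\quad\text{for }u=(i,s)\in U,\qquad x_v=t\,\delta\,G_j\quad\text{for }v=(j,t)\in V .$$

Each satisfies $\|x\|_q^q=\Delta$. The instance is obtained by giving every point one further coordinate, equal to a constant $P$, in which all other points vanish. The weight between two distinct vertices with points $x,x'\in\mathbf R^m$ is then $\phi(\|x-x'\|_q^q)$, where

$$\phi(y)=(y+2P^q)^{a/q},\qquad 0\le y\le2^q\Delta .$$

Choose $P$ so that $\phi(2^q\Delta)<2\phi(0)$. On this interval, $\phi$ and $\phi'$ are $\Theta(1)$ and $\phi''$ is $O(1)$.

We compute $z^TAz$ in three parts. Replacing the zero diagonal by $\phi(0)$ changes it by only $O(N)$.

*Pairs within $U$.* If $x_u$ and $x_{u'}$ have disjoint supports, then $\|x_u-x_{u'}\|_q^q=2\Delta$. Only $O(N)$ pairs have intersecting supports. The contribution is

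$$\phi(2\Delta)S^2+O(N). \tag{2}$$

*Pairs within $V$.* Let $y_2=2^{q-1}\Delta$. For $v=(j,t)$ and $v'=(j',t')$,

$$\|x_v-x_{v'}\|_q^q=y_2(1-\theta_{vv'}),\qquad \theta_{vv'}=tt'\langle G_j,G_{j'}\rangle/m .$$

The weight is $\phi(y_2)-y_2\phi'(y_2)\theta_{vv'}+O(\theta_{vv'}^2)$. With probability $1-o(1)$, the operator norm of $G$ is $O(\sqrt L+\sqrt m)=O(\sqrt N)$ [V18]. In that event, for all $z$,

$$\sum_{v,v'}\theta_{vv'}z_vz_{v'}=\frac{4|G^T\tau|^2}{m}=O(N),\qquad \sum_{v,v'}\theta_{vv'}^2=\frac{4\|GG^T\|_{S_2}^2}{m^2}\le\frac{4\|G\|_{\rm op}^4}{m}=O(N).$$

The contribution is

$$\phi(y_2)T^2+O(N). \tag{3}$$

*Pairs between $U$ and $V$.* Put $c_\pm=\frac12\big((1+\delta)^q\pm(1-\delta)^q\big)$. For a sign $\xi$ we have exactly $(1-\delta\xi)^q=c_+-c_-\xi$. Summing over coordinates gives

$$\|x_u-x_v\|_q^q=y_1-c_-Z_{uv},\qquad y_1=\Delta c_++(m-\Delta)\delta^q=2\Delta+O(\delta^2).$$

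Since $c_-=\Theta(\delta)$, we may write

$$A_{uv}=\phi(y_1)-\phi'(y_1)c_-Z_{uv}+\psi(Z_{uv}),\qquad |\psi|=O(\delta^2).$$

Each $Z_{uv}$ is a sum of $\Delta$ independent signs. So $\mu=E\,\psi(Z_{uv})=O(\delta^2)$ does not depend on $u$ or $v$, and for fixed $z$ the sum $\sum_{u,v}\psi(Z_{uv})z_uz_v$ has mean $\mu ST$.

A row of $R$ has at most two nonzero entries, so each of the $O(N^2)$ entries of $G$ affects at most eight terms of this sum. By the bounded differences inequality, the sum deviates from its mean by more than $C\delta^2N^{3/2}$ with probability at most $2e^{-\Omega(C^2N)}$. For a large constant $C$, we can take a union bound over all $2^n$ cuts. Using (1) and counting both orders of each pair, the contribution is, with probability $1-o(1)$ and for all $z$,

$$2(\phi(y_1)+\mu)ST-\kappa\,\tau^TGR\sigma+O(\delta^2N^{3/2}),\qquad \kappa=8\phi'(y_1)c_-=\Theta(\delta). \tag{4}$$

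The terms of (2)–(4) that involve $S$ and $T$ add up to

$$Q(S,T)=\phi(2\Delta)S^2+2(\phi(y_1)+\mu)ST+\phi(y_2)T^2 .$$

As $N\to\infty$, the determinant of $Q$ tends to $\phi(2\Delta)\big(\phi(y_2)-\phi(2\Delta)\big)$. This is positive, because $q>2$ gives $y_2>2\Delta$. So $Q$ is positive definite for large $N$.

Claim 1 now applies with $\mathcal E=O(N+\delta^2N^{3/2})$ and $W=O(N^2)$. A scheme determines $\Gamma$ to within

$$O\big(N^{1+1/q}+N^{3/2-1/q}+\epsilon N^{2+1/q}\big).$$

The first two terms are $o(N^{3/2})$. The total is at most $\gamma_1N^{3/2}$ for

$$\epsilon=c_1N^{-1/2-1/q}=c_1N^{-1/p(q)}$$

with $c_1$ a small constant. Since $n,d=O(N)$, Lemmas 7 and 8 give the theorem for any $c<c_0c_1^{p(q)}$. $\square$

### 3.1 The range $q\le2$

Here it is enough to place the sparse graph itself on the Hamming cube.

*Proof.* (of Theorem 1 for $1\le q\le2$) Add $N$ isolated vertices to $H$. Color the edges properly from a palette of $\chi\ge2\Delta$ colors, where $\chi$ is a constant. Let $h_1,\dots,h_{2N}$ be distinct rows of a Hadamard matrix of order $d_0\le4N$.

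The point $x_i$ has one block of $d_0$ coordinates for each color. The block equals $-h_{i'}$ if there is an edge $\{i',i\}$ of that color with $i'<i$, and it equals $h_i$ otherwise. Nonadjacent vertices are then at Hamming distance $\chi d_0/2$, and adjacent vertices are at Hamming distance $(\chi+1)d_0/2$.

After rescaling, the weights are 1 and $1+\kappa$, where $\kappa=(1+1/\chi)^{a/q}-1$. Take $\chi$ large enough that $\kappa<1$. The isolated vertices can balance any cut of $H$, so for both problems

$$\mathrm{OPT}=N^2+\kappa\,\mathrm{mc}(H).$$

Taking $\epsilon=c_1/N$ and applying Lemma 7 completes the proof. $\square$

**Remark** Under randomized ETH alone, the reduction in [FLP16, Theorem 6.1] gives Lemma 7 with time $2^{N^{1-\xi}}$, for every $\xi>0$. Our reductions then exclude time $2^{O(\epsilon^{-p})}\mathrm{poly}(n,d)$ for every $p<p(q)$.

## 4 Approximation schemes for weights of bounded $p$-strength

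In this section we prove Theorem 3. As in [FKKV05], we divide the span of the large eigenvectors into cells and solve a linear program for each cell. Related algorithms based on the number of large eigenvalues appear in [K11, OT12]. We choose the side lengths of the cells according to the eigenvalues, which avoids a factor $\log(1/\epsilon)$ in the exponent. We round by the method of [AS99], so vertices of large degree need no separate enumeration.

Let $\lambda_i$ be the eigenvalues of $B$, ordered by decreasing absolute value, with orthonormal eigenvectors $v_i$. For $z\in[-1,1]^n$ define $w(z)$ by

$$w(z)_i=z_i\sqrt{(D_i+\bar D)/(2W)} .$$

Then $|w(z)|\le1$ and $F(z)=\frac W4-\frac W2\,w(z)^TBw(z)$.

**Spectral enumeration**

Set $\theta=\epsilon/10$. Let $k$ be the number of $i$ with $|\lambda_i|>\theta$, and put $r_i=|\lambda_i|/\theta$ for $i\le k$.

1. List all $b\in\mathbf Z^k$ with $\sum_i|b_i|/r_i\le2k$.

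2. For each $b$, use linear programming to look for $z\in[-1,1]^n$ with
$$b_i\le\sqrt k\,r_i\,\langle v_i,w(z)\rangle\le b_i+1\qquad(1\le i\le k).$$
For bisection, add the constraint $\sum_iz_i=0$.

3. Round each $z$ found to a solution in $\{\pm1\}^n$ without decreasing $F$, and return the best.

*Proof.* (of Theorem 3) We first justify Step 3. For MAX-CUT, $F$ is affine in each coordinate, so the coordinates can be rounded one at a time. For bisection, suppose $z_i$ and $z_j$ lie in $(-1,1)$. The function $t\mapsto F(z+t(e_i-e_j))$ is convex, since its quadratic coefficient is $A_{ij}/2\ge0$. We can therefore move until one of the two coordinates reaches $\pm1$, without decreasing $F$. As $n$ is even and $\sum_iz_i=0$, we are never left with exactly one coordinate in $(-1,1)$. Rounding $z=0$ shows that $\mathrm{OPT}\ge W/4$ for both problems.

Let $z^*$ be optimal, $w^*=w(z^*)$, and $b_i=\lfloor\sqrt k\,r_i\langle v_i,w^*\rangle\rfloor$. This vector is listed, because

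$$\sum_{i\le k}|b_i|/r_i\le\sqrt k\sum_{i\le k}|\langle v_i,w^*\rangle|+k\le2k .$$

Its linear program is feasible. If $z$ is the solution found and $w=w(z)$, then

$$|B(w-w^*)|^2\le k\cdot\frac{\theta^2}{k}+\theta^2|w-w^*|^2\le5\theta^2 .$$

It follows that

$$|w^TBw-w^{*T}Bw^*|\le|w+w^*|\,|B(w-w^*)|\le5\theta .$$

Hence $F(z)\ge\mathrm{OPT}-\epsilon W/4\ge(1-\epsilon)\mathrm{OPT}$.

Finally, since $r_i\ge1$ and $p\ge1$, the length of the list is at most

$$e^{2k}\prod_{i\le k}\sum_{t\in\mathbf Z}e^{-|t|/r_i}\le e^{2k}\prod_{i\le k}(1+2r_i)\le\exp\Big(4\sum_{i\le k}r_i^p\Big)\le\exp(4s/\theta^p).$$

Depth-first search generates the list in polynomial time per element. $\square$

## 5 Distance matrices of $\ell_q$

We prove Theorem 4 by treating the distance matrix as a Schur multiplier. Let $\circ$ denote the entrywise product, and define

$$\|K\|_{(p)}=\max_{X\ne0}\frac{\|K\circ X\|_{S_p}}{\|X\|_{S_p}},$$

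where $X$ ranges over complex matrices. This norm is submultiplicative under $\circ$, is invariant under transposition, and does not increase on passing to a submatrix. The all-ones matrix $J$ has norm 1. For vectors $\alpha,\beta$,

$$\|K\circ\alpha\beta^T\|_{S_p}\le\|K\|_{(p)}|\alpha||\beta| . \tag{5}$$

The next lemma is a known consequence of complex interpolation; see [P10] for the general theory.

**Lemma 9.** *Let $2\le q\le\infty$, $1/q'=1-1/q$ and $1/p=1/2+1/q$. If $K_{ij}=\sum_lu_{il}v_{jl}$ for complex vectors with $\|u_i\|_{q'}\le1$ and $\|v_j\|_q\le1$, then $\|K\|_{(p)}\le1$.*

*Proof.* Let $\mathbf U,\mathbf V$ have rows $u_i,v_j$, and consider the trilinear map $(\mathbf U,\mathbf V,X)\mapsto(\mathbf U\mathbf V^T)\circ X$. It has norm at most 1 as a map

$$\ell_\infty(\ell_1)\times\ell_\infty(\ell_\infty)\times S_2\to S_2\qquad\text{and}\qquad\ell_\infty(\ell_2)\times\ell_\infty(\ell_2)\times S_1\to S_1 .$$

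The first bound holds because $|K_{ij}|\le1$. For the second it suffices to take $X=\alpha\beta^T$. The image is then $(\mathrm{diag}(\alpha)\mathbf U)(\mathrm{diag}(\beta)\mathbf V)^T$, a product of matrices with Frobenius norms at most $|\alpha|$ and $|\beta|$.

A multilinear map of norm at most 1 at both endpoints has norm at most 1 on the complex interpolation spaces [BL76, Theorem 4.4.1]. Both $\ell_p$ spaces and Schatten classes interpolate isometrically, with $1/p$ varying linearly [BL76, PX03]. At parameter $2/q$ we obtain $\ell_\infty(\ell_{q'})\times\ell_\infty(\ell_q)\times S_p\to S_p$. $\square$

To apply this to distances, we separate the variables in $|s-t|^q$. We do so by a Fourier transform in $\log|t/s|$, a device used for other kernels in [PS11].

**Lemma 10.** *For $2<q<\infty$, there are a finite complex measure $\nu$ and functions $f_\omega,g_\omega:\mathbf R\to\mathbf C$, bounded by 1 in absolute value, such that for all real $s,t$,*

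$$|s-t|^q=|s|^q+|t|^q+\big(|s|^{q-1}|t|+|s||t|^{q-1}\big)\int f_\omega(s)g_\omega(t)\,d\nu(\omega).$$

*Proof.* The identity is automatic if $st=0$. Otherwise put $y=\log|t/s|$ and $\xi=\mathrm{sign}(st)$. The integral must equal

$$\Phi_\xi(y)=\frac{|1-\xi e^y|^q-1-e^{qy}}{e^y+e^{(q-1)y}} .$$

This function is even and continuously differentiable. For $r=e^y<1$ it equals

$$\frac{\big((1-\xi r)^q-1\big)/r-r^{q-1}}{1+r^{q-2}} .$$

The first term of the numerator is analytic at $r=0$, with value $-\xi q$. Hence $\Phi_\xi+\xi q$ and its derivative in $y$ are both $O(e^{-\min(1,q-2)|y|})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\Phi_\xi+\xi q$ has an integrable Fourier transform. So, for a finite measure $\nu_\xi$ with an atom at 0,

$$\Phi_\xi(y)=\int e^{\mathrm i\omega y}\,d\nu_\xi(\omega)=\int|s|^{-\mathrm i\omega}|t|^{\mathrm i\omega}\,d\nu_\xi(\omega).$$

Multiply by the indicators of the signs of $s$ and of $t$, and sum over the four sign patterns. $\square$

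**Lemma 11.** *In cases (i)–(iii) of Theorem 4, let $\rho_i=\max(1,\|x_i\|_q)$ and $K_{ij}=A_{ij}/(\rho_i\rho_j)^a$. Then $\|K\|_{(p(q))}=O(1)$.*

*Proof.* By submultiplicativity, the claim for one value of $a$ implies it for all positive integer multiples of that value.

In case (i) we may therefore assume $a\le1$. By Schoenberg's theorem [S38], $\|x-y\|_q^a$ is a squared Hilbert space distance for $0<a\le q\le2$. Applying this to the points and the origin gives vectors $y_i$ with $|y_i|^2=\|x_i\|_q^a$ and

$$A_{ij}=|y_i|^2+|y_j|^2-2\langle y_i,y_j\rangle .$$

Lemma 9 with $q=2$, applied to each term, gives $\|K\|_{(1)}\le4$.

In case (ii) we may assume $a=q$. Apply Lemma 10 in every coordinate, sum, and divide by $(\rho_i\rho_j)^q$. The terms $|s|^q$ and $|t|^q$ give rank-1 matrices whose factors are bounded by 1, so each has multiplier norm at most 1. For fixed $\omega$, the term $|s|^{q-1}|t|$ gives the matrix $\sum_lu_{il}v_{jl}$ with

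$$u_{il}=|x_{il}|^{q-1}f_\omega(x_{il})/\rho_i^q,\qquad v_{jl}=|x_{jl}|\,g_\omega(x_{jl})/\rho_j^q .$$

Here $\|u_i\|_{q'}\le\|x_i\|_q^{q-1}/\rho_i^q\le1$ and $\|v_j\|_q\le1$, so Lemma 9 applies. The term $|s||t|^{q-1}$ gives the transpose of a matrix of the same kind. Thus $\|K\|_{(p(q))}\le2+2\|\nu\|$, where $\|\nu\|$ is the total variation.

In case (iii), $\|x_i-x_j\|_\infty\le2\rho_i\rho_j$, so $\|K\|_{(2)}=\max_{ij}|K_{ij}|\le2^a$. $\square$

*Proof.* (of Theorem 4) The matrix $B$ is unchanged by scaling or translating the points. Scale so that $\bar D=n$, and move a point of minimum degree to the origin. Then $\sum_j\|x_j\|_q^a\le n$. Summing $\|x_i\|_q^a\le2^a(A_{ij}+\|x_j\|_q^a)$ over $j$ gives $n\|x_i\|_q^a\le2^a(D_i+n)$. Therefore

$$\sum_i\rho_i^a\le2n,\qquad n\rho_i^a\le2^a(D_i+\bar D). \tag{6}$$

Now $B=K\circ\alpha\alpha^T$, where $\alpha_i=\rho_i^a/\sqrt{D_i+\bar D}$. By (6), $|\alpha|^2\le2^{a+1}$. The theorem follows from (5) and Lemma 11. $\square$

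**Remark** The exponent in case (ii) is sharp unconditionally. Take the $4N$ points $\pm e_i$ and $\pm N^{-1/q}h_j$, where the $h_j$ are the rows of a Hadamard matrix $\mathbf H$ of order $N$. The block of $A$ between the two groups is a multiple of $J$ plus a multiple, of size $\Theta(N^{-1/q})$, of $\left(\begin{smallmatrix}\mathbf H&-\mathbf H\\-\mathbf H&\mathbf H\end{smallmatrix}\right)$. All degrees are $\Theta(N)$. So $B$ has $N$ singular values of size $\Omega(N^{-1/2-1/q})$, and its $p$-strength is unbounded for every $p<p(q)$.

### 5.1 Other powers of the distance

We now prove Theorem 6. Fix $2<q<\infty$, and write $p=p(q)$ and $M_{ij}=\|x_i-x_j\|_q^q$. Exponentials and powers of $M$ are taken entrywise. By Lemma 11 and rescaling, if all points lie in a ball of radius $r$, then

$$\|M\|_{(p)}=O(r^q). \tag{7}$$

**Lemma 12.** *Let $1\le p_0<2$ and $b,c>0$. There is $p_1\in(p_0,2)$ with the following property. If, for every $t\ge1$, a matrix $X$ splits as $X_1+X_2$ with $\|X_1\|_{S_{p_0}}\le Ct^c$ and $\|X_2\|_{S_2}\le Ct^{-b}$, then $\|X\|_{S_{p_1}}=O(C)$.*

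*Proof.* By Weyl's inequality, the $(2k-1)$-th singular value of $X$ is at most $Ct^ck^{-1/p_0}+Ct^{-b}k^{-1/2}$. For $t=k^{(1/p_0-1/2)/(b+c)}$ this equals $2Ck^{-1/2-\xi}$, where $\xi=b(1/p_0-1/2)/(b+c)$. Choose $p_1$ with $1/2<1/p_1<1/2+\xi$. $\square$

**Lemma 13.** *There is $p_1\in(p,2)$, depending only on $q$, such that $\|e^{-M}\|_{S_{p_1}}=O(n)$ for any $n$ points of $\ell_q$.*

*Proof.* Given $t\ge1$, let $r=(\ln t)^{1/q}$. Call a point heavy if at least $n/t$ points lie within distance $r$ of it. Choose a maximal set of heavy points at pairwise distances greater than $2r$, and call them centers. Their $r$-balls are disjoint, so there are at most $t$ centers. Assign each heavy point to a center within distance $2r$.

For each center, form the block whose rows are the points assigned to it and whose columns are the points within distance $3r$ of it. These blocks are disjoint. Let $X_1$ equal $e^{-M}/n$ on the blocks and zero elsewhere, and let $X_2=e^{-M}/n-X_1$.

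On each block, (7) bounds the multiplier norm of $M$ by $C\ln t$. By the power series, the multiplier norm of $e^{-M}$ there is at most $t^C$. So (5) gives $\|X_1\|_{S_p}\le t^{C+1}$.

A pair outside the blocks either has distance greater than $r$, so that $e^{-M_{ij}}\le1/t$, or has distance at most $r$ and lies in a row that is not heavy. There are at most $n^2/t$ pairs of the second kind. Hence $\|X_2\|_{S_2}^2\le t^{-2}+t^{-1}\le2/t$, and Lemma 12 applies. $\square$

*Proof.* (of Theorem 6) By Theorem 4, we may assume $a=q(k+\zeta)$ with $k\ge0$ an integer and $0<\zeta<1$.

Suppose first that the points lie in the unit ball. For a constant $c_\zeta$,

$$M^\zeta=c_\zeta\int_0^\infty\big(J-e^{-yM}\big)\,y^{-1-\zeta}\,dy .$$

For $y\le1$, (5), (7) and the power series give $\|J-e^{-yM}\|_{S_{p_1}}\le\|J-e^{-yM}\|_{S_p}=O(yn)$. For $y\ge1$, Lemma 13 applied to rescaled points gives $\|J-e^{-yM}\|_{S_{p_1}}=O(n)$. Thus $\|M^\zeta\|_{S_{p_1}}=O(n)$. Entrywise multiplication by $M$ is bounded on $S_p$ and on $S_2$, hence on $S_{p_1}$ by interpolation. So $A=M^k\circ M^\zeta$ obeys the same bound. After rescaling, points in a ball of radius $t$ satisfy

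$$\|A\|_{S_{p_1}}=O(t^an). \tag{8}$$

For general points, normalize as in the proof of Theorem 4, so that $\bar D=n$ and (6) holds. Given $t\ge1$, let $I=\{i:\rho_i\le t\}$. Put $f_i=0$ for $i\in I$ and $f_i=\rho_i^a$ otherwise. Write

$$A=A_I+\big(f\mathbf 1^T+\mathbf 1f^T\big)+A',$$

where $A_I$ equals $A$ on $I\times I$ and zero elsewhere. We pass to $B$ by multiplying row $i$ and column $i$ by $\beta_i=(D_i+\bar D)^{-1/2}\le n^{-1/2}$.

By (8), the first scaled term has $S_{p_1}$ norm $O(t^a)$. By (6), the second has $S_1$ norm at most $2|\beta\circ f||\beta|=O(1)$.

The matrix $A'$ vanishes on $I\times I$. For any other pair, order the indices so that $\rho_i\ge\rho_j$. Then $\|x_i\|_q=\rho_i>t$, and $\|x_i-x_j\|_q=\rho_i(1+y)$ with $|y|\le\rho_j/\rho_i\le1$. With $b=\min(1,a/2)$ we get

$$|A'_{ij}|\le\rho_i^a\,|(1+y)^a-1|+\rho_j^a=O\big(\rho_i^a(\rho_j/\rho_i)^b\big).$$

By (6), the square of the scaled entry is

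$$O\big(\rho_i^{a-2b}\rho_j^{2b-a}/n^2\big)=O\big(t^{-2b}\rho_i^a/n^2\big).$$

Summing and using (6) again, the third scaled term has $S_2$ norm $O(t^{-b})$. Lemma 12 now gives $\tilde p<2$ with $\|B\|_{S_{\tilde p}}=O(1)$. The running time follows from Theorem 3. $\square$
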